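\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\I}{\operatorname{I}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bfseries Optimal constraint reduction for projection algorithms with applications to best approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Constraint reduction lowers the dimension of Pierra's product space by merging compatible constraints. We determine how far this dimension can be lowered for closed convex sets, among reformulations that keep the diagonal as one set and compute the projector onto the other from one call to each original projector, with fixed coefficients. The answer depends on the graph of pairs not assumed to be compatible. Under the affine invariance hypothesis of Dao, Dizon, Hogan and Tam, the least dimension is the chromatic number, so merging is optimal. Invariance without affinity permits no reduction. If compatible sets have orthogonal normals, the least dimension is the orthogonality dimension, which can be exponentially smaller than the chromatic number. In this last setting we also consider all best approximation algorithms that have fixed coefficients, call each projector once per iteration, and have bounded state on nondegenerate polyhedral problems. An ordered form of the minrank from index coding gives the least number of stored vectors to within one, and exactly when one set is unrestricted. A single stored vector suffices for some graphs of arbitrarily large chromatic number.
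\end{abstract}

\paragraph{Mathematics Subject Classification (MSC 2020):}
90C25 $\cdot$ 47H09 $\cdot$ 65K10 $\cdot$ 05C50

\section{Introduction}

The \emph{convex feasibility problem} asks for a common point of closed convex subsets $K_1,\dots,K_r$ of a real Hilbert space $\HH$, that is, for
\begin{equation}\label{eq:feas}
x^\ast\in K:=K_1\cap\dots\cap K_r .
\end{equation}
Projection algorithms access the sets only through their projectors $P_i:=P_{K_i}$. Pierra's reformulation \cite{pierra} turns \eqref{eq:feas} into a two-set problem in $\HH^r$, to which the Douglas--Rachford (DR) algorithm and the method of alternating projections (MAP) apply. Dao, Dizon, Hogan and Tam \cite{ddht} showed that two sets can share one copy of $\HH$ if $K_j$ is affine and
\begin{equation}\label{eq:inv}
P_i(K_j)\subseteq K_j ,
\end{equation}
because $P_iP_j$ is then the projector onto $K_i\cap K_j$. They called this \emph{constraint reduction}, verified \eqref{eq:inv} for constraints arising in wavelet design, and suggested merging as many pairs as possible. They did not decide whether their DR variant converges without affinity, or whether merging is the best use of the structure.

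Later work has determined what is possible without structure. Campoy \cite{campoy} removes one copy of $\HH$ by absorbing a set into the diagonal. Ryu \cite{ryu} calls a splitting method \emph{frugal} if it evaluates each resolvent once per iteration, and calls the number of vectors it carries between iterations its \emph{lifting}. For $r\ge2$ arbitrary maximally monotone operators the minimal lifting is $r-1$, as shown by Ryu for $r=3$ and by Malitsky and Tam \cite{mt} in general. Morin, Banert and Giselsson \cite{mbg} allow forward steps and express minimal lifting as the least rank of a structured matrix. These lower bounds use test operators that are not normal cones, and they do not apply once relations between the sets are prescribed.

This paper finds the limits of constraint reduction under such relations. Let $G$ be the graph whose edges are the pairs of indices for which no relation is assumed. For \emph{frugal reformulations} (Definition~\ref{d:ref}), Theorem~\ref{t:dim} shows that the least number of copies of $\HH$ is
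\begin{itemize}
\item $r$, if only \eqref{eq:inv} is assumed, even for all pairs;
\item the chromatic number $\chi(G)$, under the hypothesis of \cite{ddht};
\item the orthogonality dimension $\xi(G)$, if nonadjacent sets have orthogonal normals.
\end{itemize}
The third case occurs, for instance, when nonadjacent constraints involve disjoint groups of variables. Grouping such constraints is an old device \cite{ks}, but it can need $r^{\varepsilon}$ copies where $\log_2r$ suffice. We also show that, under \eqref{eq:inv}, the DR variant of \cite{ddht} solves every consistent problem with a third convex set only if $P_iP_j$ is the projector onto $K_i\cap K_j$.

Our second main result, Theorem~\ref{t:lift}, concerns algorithms that need not come from a reformulation. In the orthogonal case, the minimal lifting of a \emph{frugal method} for computing $P_K$ (Definition~\ref{d:method}) is $\rho(G)-1$ or $\rho(G)$, where $\rho$ is an ordered minrank. It equals $\rho(G)-1$ if some vertex is adjacent to all others. The complete graph gives $r-1$, so the bound of \cite{ryu,mt} has a counterpart for every graph.

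Section~\ref{s:prelim} collects the required facts on projectors and graphs. Section~\ref{s:ref} treats reformulations, and Section~\ref{s:best} treats best approximation.

\section{Preliminaries}\label{s:prelim}

An \emph{instance} consists of a real Hilbert space $\HH$ and closed convex sets $K_1,\dots,K_r\subseteq\HH$ with $K\ne\varnothing$, where $r\ge2$. We put $F_i:=\I-P_i$. For $b\in\R^d$, $y\in\HH$ and $\bx\in\HH^d$, we write
\[
b^\top\bx:=\textstyle\sum_kb_kx_k\in\HH,\qquad b\otimes y:=(b_1y,\dots,b_dy)\in\HH^d ,
\]
and real $d\times d$ matrices act on $\HH^d$ in the same way. The \emph{diagonal} is $W:=\one\otimes\HH$, where $\one=(1,\dots,1)$. The Euclidean norm of a coefficient vector is $|b|$.

\subsection{Projectors and Compatible Constraints}

For a nonempty closed convex set $C$, we have \cite[Theorem~3.16]{bc}
\begin{equation}\label{eq:proj}
q=P_Cy\iff q\in C\text{ and }\ip{y-q}{c-q}\le0\text{ for all }c\in C.
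\end{equation}

\begin{proposition}\label{p:ddht}
Let $B$ be a closed affine subspace and $C$ a closed convex set that meets $B$. Then the statements $P_C(B)\subseteq B$, $P_B(C)\subseteq C$ and $P_CP_B=P_{B\cap C}$ are equivalent.
\end{proposition}
\begin{proof}
See \cite[Theorem~3.1]{ddht}.
\end{proof}

Let $E_i$ be the closed linear span of the range of $F_i$, that is, of all normals to $K_i$.

\begin{lemma}\label{l:cyl}
We have $K_i+E_i^\perp=K_i$.
\end{lemma}
\begin{proof}
Let $k\in K_i$, $e\in E_i^\perp$ and $u=F_i(k+e)$. By \eqref{eq:proj}, $0\ge\ip{u}{k-P_i(k+e)}=\ip{u}{u-e}=\|u\|^2$.
\end{proof}

In particular, $E_i\perp E_j$ implies \eqref{eq:inv}. We study three classes of instances. Graphs have vertex set $\{1,\dots,r\}$, and $i\sim j$ denotes adjacency.

\begin{definition}
\begin{enumerate}[(a)]
\item The class $\mathcal I$ consists of the instances satisfying \eqref{eq:inv} for all $i,j$.
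\item Let $R$ be a set of ordered pairs of distinct indices. The class $\mathcal A(R)$ consists of the instances in which $K_j$ is affine and \eqref{eq:inv} holds for every $(i,j)\in R$. In its graph $G$, distinct $i,j$ are adjacent when neither $(i,j)$ nor $(j,i)$ belongs to $R$.
\item For a graph $G$, the class $\mathcal O(G)$ consists of the instances with $E_i\perp E_j$ for all distinct nonadjacent $i,j$.
\end{enumerate}
\end{definition}

In the test instances below, every set that is not specified equals $\HH$. Such a set is affine, has $F_i=0$, and satisfies \eqref{eq:inv} in both directions with every other set.

\subsection{Graph Parameters}

An \emph{orthogonal representation} of $G$ in $\R^d$ is a family of nonzero vectors $b_1,\dots,b_r$ with $b_i\perp b_j$ whenever $i\sim j$. The \emph{orthogonality dimension} $\xi(G)$ is the least possible $d$. The Lov\'asz number of the complement of $G$ is \cite{lovasz}
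\[
\vartheta(\overline G):=\min\ \max_i\frac{|b_i|^2|h|^2}{(b_i^\top h)^2},
\]
where the minimum, which is attained, is over all orthogonal representations of $G$ in any dimension and all $h\ne0$.

\begin{definition}
The \emph{ordered minrank} $\rho(G)$ is the least rank of a real $r\times r$ matrix $M$ such that, for some numbering of the vertices,
\begin{equation}\label{eq:fit}
M_{ii}\ne0\text{ for all }i,\qquad M_{ij}=0\text{ whenever }i<j\text{ and }i\sim j .
\end{equation}
\end{definition}

Without the restriction $i<j$, this is Haemers' minrank \cite{haemers} of $\overline G$, which governs linear index coding \cite{bbjk}. Triangularity gives $\rho(G)=r$ for the complete graph. In general,
\begin{equation}\label{eq:chain}
\rho(G)\le\xi(G)\le\chi(G)\le2^{\xi(G)} .
\end{equation}
For the first inequality take a Gram matrix. For the second, assign a basis vector to each colour. For the third, rotate a representation so that no coordinate vanishes and colour by sign patterns.

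\section{Limits of Constraint Reduction for Feasibility Problems}\label{s:ref}

We first show that the DR algorithm of \cite{ddht} needs an exact projector. We then determine the smallest product spaces in which one is available.

\subsection{Divergence of Constraint-Reduced DR}

For $r=3$, the constraint-reduced DR operator of \cite{ddht} is
\[
T(x_1,x_2)=\bigl(x_1-m+P_1x_2,\ x_2-m+P_2P_3x_1\bigr),\qquad m=\tfrac12(x_1+x_2),
\]
and the midpoint $m$ is the candidate solution.

\begin{theorem}\label{t:dr}
Let $K_2,K_3$ be nonempty closed convex sets with $P_2(K_3)\subseteq K_3$. The following are equivalent.
\begin{enumerate}[(a)]
\item For every closed convex $K_1$ that meets $K_2\cap K_3$, the midpoints of every orbit of $T$ converge weakly to a point of $K$.
\item $P_2P_3=P_{K_2\cap K_3}$.
\end{enumerate}
If (b) fails, there is a line segment $K_1$ meeting $K_2\cap K_3$ for which $T$ has an unbounded orbit with a constant, infeasible midpoint.
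\end{theorem}
\begin{proof}
If (b) holds, $T$ is the DR operator for $W$ and $K_1\times(K_2\cap K_3)$. Its orbits converge weakly to fixed points \cite{lm}, whose midpoints lie in $K$. This gives (a).

Suppose that (b) fails at $y$. Put $b=P_3y$, $a=P_2b\in K_2\cap K_3$ and $\nu=y-b$. By \eqref{eq:proj}, some $w\in K_2\cap K_3$ satisfies $\ip{y-a}{w-a}>0$, while $\ip{b-a}{w-a}\le0$. Hence $\ip{\nu}{w-a}>0$. Choose $s>0$ so small that $k:=a+2s\nu$ satisfies $\ip{\nu}{w-k}>0$, and set
\[
K_1:=[k,w],\qquad \bx(t):=(b+t\nu,\ k+a-b-t\nu).
\]
The midpoint of $\bx(t)$ is $k-s\nu$. It is not in $K_1$, because $\ip{\nu}{\cdot-k}\ge0$ on $K_1$. For $t\ge0$ we have $P_2P_3(b+t\nu)=a$. For all large $t$ we also have $\ip{a-b-t\nu}{w-k}\le0$, so $P_1$ maps the second component of $\bx(t)$ to $k$. Therefore $T\bx(t)=\bx(t+s)$ for all large $t$.
\end{proof}

\begin{example}\label{e:half}
The half-planes $B=\{y\in\R^2:y_2\le0\}$ and $C=\{y\in\R^2:y_1+y_2\le0\}$ satisfy \eqref{eq:inv} in both directions, since neither projector increases a coordinate. However, $P_CP_B(2,1)=(1,-1)$ and $P_{B\cap C}(2,1)=(\frac12,-\frac12)$. Thus affinity cannot be dropped from the DR convergence theorem of \cite{ddht}, even for polyhedra in the plane.
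\end{example}

\subsection{Reformulations of Least Dimension}

\begin{definition}\label{d:ref}
A \emph{frugal reformulation} of dimension $d$ for a class of instances consists of a numbering of the sets and coefficients $A\in\R^{d\times d}$, $b_i,c_i\in\R^d$, $L_{ij}\in\R$, all independent of the instance, with the following property. For every instance in the class, the map $Q\colon\HH^d\to\HH^d$ defined by
\begin{equation}\label{eq:ref}
u_i=F_i\Bigl(b_i^\top\bx+\sum_{j<i}L_{ij}u_j\Bigr)\quad(i=1,\dots,r),\qquad Q\bx=A\bx-\sum_ic_i\otimes u_i
\end{equation}
is the projector onto a closed convex set $V$ with $V\cap W=\one\otimes K$.
\end{definition}

Every procedure that forms fixed linear combinations and calls each projector once has the form \eqref{eq:ref}; this description follows \cite{ryu,mt}. The definition includes Pierra's reformulation and the exact reformulations of \cite{ddht}, and it does not require $V$ to be a Cartesian product. It does not include Campoy's reformulation, which alters $W$.

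\begin{lemma}\label{l:rigid}
Consider a frugal reformulation for $\mathcal I$, $\mathcal A(R)$ or $\mathcal O(G)$.
\begin{enumerate}[(a)]
\item $A$ is an orthogonal projector, $A\one=\one$, and for all $i$ we have $b_i^\top\one=1$, $Ab_i=b_i$ and $c_i=b_i/|b_i|^2$.
\item For $\mathcal A(R)$ and $\mathcal O(G)$, we have $b_i\perp b_j$ whenever $i\sim j$.
\item For $\mathcal I$ and $\mathcal A(R)$, and any $i<j$, either $b_i\perp b_j$, or $b_i=b_j$ and $L_{ji}=-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
When all sets are linear subspaces, $Q$ is linear and hence an orthogonal projector.

(a): Let $\HH=\R$. If all sets equal $\R$, then $Q=A$, so $A$ is an orthogonal projector fixing $\one$. If $K_i=\{0\}$, then $Q=A-c_ib_i^\top$ is an orthogonal projector not fixing $\one$. So $c_ib_i^\top$ is nonzero and symmetric, and $c_i=\kappa b_i$ for some $\kappa$. The inequality $\one^\top Q\one<\one^\top A\one$ gives $\kappa>0$. Taking traces shows that $\kappa|b_i|^2$ is an integer. Since $\kappa b_ib_i^\top\preceq A\preceq\I$, it follows that $\kappa|b_i|^2=1$ and $Ab_i=b_i$. Finally, if $K_i=\{1\}$, then $\one=Q\one=\one-(b_i^\top\one-1)c_i$, so $b_i^\top\one=1$.

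For the remaining parts put $\Pi_i=b_ib_i^\top/|b_i|^2$. If $i<j$ and $K_i,K_j$ are linear subspaces, then
\begin{equation}\label{eq:two}
Q=A\otimes\I-\Pi_i\otimes F_i-\Pi_j\otimes F_j-\frac{L_{ji}}{|b_j|^2}\,b_jb_i^\top\otimes F_jF_i .
\end{equation}
In both (b) and (c), the instance $K_i=K_j=\{0\}\subseteq\R$ belongs to the class. If $L_{ji}=0$, this instance gives $\Pi_i+\Pi_j\preceq A\preceq\I$, and testing with $b_i$ yields $b_i\perp b_j$.

(b): Let $i<j$ be adjacent, and let $K_i,K_j$ be lines through $0\in\R^2$ at angle $\pi/4$. Then $F_jF_i$ and its adjoint $F_iF_j$ are linearly independent. Since \eqref{eq:two} is self-adjoint, $L_{ji}=0$.

(c): Take $K_i=K_j=\{0\}\subseteq\R$. If $b_i\ne b_j$, the two vectors are not parallel, by (a). Then $b_jb_i^\top$ is not symmetric, so $L_{ji}=0$. If $b_i=b_j$, then $Q=A-(2+L_{ji})\Pi_i$ has the eigenvalue $-1-L_{ji}$, which must be $0$ or $1$. The value $1$ would give $Q=A$ and $\one\in V$. Hence $L_{ji}=-1$.
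\end{proof}

The next construction is a converse to Lemma~\ref{l:rigid}(b) for $\mathcal O(G)$.

\begin{proposition}\label{p:umbrella}
Let $b_1,\dots,b_r\in\R^d$ be an orthogonal representation of $G$ with $b_i^\top\one=1$. For an instance in $\mathcal O(G)$, let $V:=\{\bx\in\HH^d:b_i^\top\bx\in K_i\text{ for all }i\}$. Then $V\cap W=\one\otimes K$ and
\begin{equation}\label{eq:umbrella}
P_V\bx=\bx-\sum_i\frac{b_i}{|b_i|^2}\otimes F_i(b_i^\top\bx).
\end{equation}
\end{proposition}
\begin{proof}
The set $V$ is closed and convex, and $b_i^\top(\one\otimes x)=x$ gives the first claim. Let $\mathbf q$ be the right side of \eqref{eq:umbrella}, and put $y_i=b_i^\top\bx$ and $u_i=F_iy_i$. For $j\ne i$, either $b_i\perp b_j$ or $u_j\in E_i^\perp$. Therefore $b_i^\top\mathbf q\in P_iy_i+E_i^\perp$, and $\mathbf q\in V$ by Lemma~\ref{l:cyl}. For $\mathbf v\in V$,
\[
\ip{\bx-\mathbf q}{\mathbf v-\mathbf q}
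=\sum_i\frac{\ip{u_i}{b_i^\top\mathbf v-b_i^\top\mathbf q}}{|b_i|^2}
=\sum_i\frac{\ip{u_i}{b_i^\top\mathbf v-P_iy_i}}{|b_i|^2}\le0 .
\]
Now apply \eqref{eq:proj}.
\end{proof}

\begin{theorem}\label{t:dim}
The least dimension of a frugal reformulation is
\begin{enumerate}[(a)]
\item $r$ for the class $\mathcal I$;
\item $\chi(G)$ for the class $\mathcal A(R)$ with graph $G$;
\item $\xi(G)$ for the class $\mathcal O(G)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a): Pierra's reformulation has dimension $r$. Conversely, suppose that a frugal reformulation has $b_i=b_j$ for some $i<j$. By Lemma~\ref{l:rigid}(a) and (c), $Q(c_i\otimes y)=c_i\otimes P_jP_iy$ whenever the other sets equal $\HH$. Take $K_i=B$ and $K_j=C$ from Example~\ref{e:half}. Since $0\in V$, \eqref{eq:proj} gives $\|Q\bx\|^2\le\ip{\bx}{Q\bx}$, and so $\|P_jP_iy\|^2\le\ip{y}{P_jP_iy}$. At $y=(2,1)$ this reads $2\le1$. Hence the $b_i$ are pairwise orthogonal, and $d\ge r$.

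(b): By Lemma~\ref{l:rigid}(c), the map $i\mapsto b_i$ takes at most $d$ values. By Lemma~\ref{l:rigid}(b), it is a proper colouring. Thus $d\ge\chi(G)$.

Conversely, let $S$ be a colour class of an optimal colouring. Any two indices of $S$ form a pair of $R$ in some order, so they satisfy \eqref{eq:inv} in both directions by Proposition~\ref{p:ddht}. At most one index of $S$ is not the second entry of a pair in $R$. List $S$ with that index last, so that all sets except possibly the last are affine. For each set in the list, the intersection of its predecessors is affine and invariant under its projector. By Proposition~\ref{p:ddht} and induction, applying the projectors in this order gives the projector onto $\bigcap_{i\in S}K_i$. Let $V$ be the product of these $\chi(G)$ intersections.

(c): Lemma~\ref{l:rigid}(b) gives $d\ge\xi(G)$. Conversely, rotate a representation in $\R^{\xi(G)}$ so that no vector is orthogonal to $\one$, rescale the vectors, and apply Proposition~\ref{p:umbrella}.
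\end{proof}

\begin{example}
Let $k$ be a multiple of $4$, and let $G$ have the $r=2^k$ vertices $\{\pm1\}^k$, with orthogonal vectors adjacent. Then $\xi(G)\le k=\log_2r$. Frankl and R\"odl \cite{fr} proved that there is an absolute $\eta>0$ such that every independent set of $G$ has at most $(2-\eta)^k$ elements. Hence $\chi(G)\ge r^\varepsilon$ for an absolute $\varepsilon>0$. Thus DR and MAP can run in $\HH^{\log_2r}$, whereas merging nonadjacent constraints needs at least $r^\varepsilon$ copies of $\HH$. By \eqref{eq:chain}, the gap is never more than exponential.
\end{example}

\subsection{The Best Guaranteed Speedup for MAP}

Suppose that $\HH$ is finite-dimensional, the $K_i$ are linear subspaces and $K\ne\HH$. On $W\cong\HH$, the MAP operator $P_WP_V$ of a frugal reformulation is positive semidefinite with fixed space $K$. Let $1-\gamma$ be its norm on $K^\perp$, which is its linear rate of convergence. Let $\gamma_0$ be the value of $\gamma$ for Pierra's reformulation.

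\begin{corollary}
The largest $g$ for which some frugal reformulation for $\mathcal O(G)$, of any dimension, satisfies $\gamma\ge g\gamma_0$ on all such subspace instances in $\mathcal O(G)$ is $g=r/\vartheta(\overline G)$.
\end{corollary}
\begin{proof}
Put $w_i=1/(d|b_i|^2)=(b_i^\top\one)^2/(|b_i|^2|\one|^2)$. For the instance $K_i=\{0\}\subseteq\R$, Lemma~\ref{l:rigid}(a) gives $\gamma=w_i$, while $\gamma_0=1/r$. By Lemma~\ref{l:rigid}(b), $g\le r\min_iw_i\le r/\vartheta(\overline G)$.

Conversely, take a representation attaining $\vartheta(\overline G)$, rotate it so that $h$ is parallel to $\one$, and rescale so that $b_i^\top\one=1$. By \eqref{eq:umbrella}, the MAP operator is $\I-\sum_iw_iF_i$ with all $w_i\ge1/\vartheta(\overline G)$. Pierra's operator is $\I-\frac1r\sum_iF_i$, and each $F_i$ is positive semidefinite.
\end{proof}

For the pentagon, $\vartheta(\overline G)=\sqrt5$ \cite{lovasz}. The best factor is therefore $\sqrt5$, while merging guarantees only $5/3$.

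\section{Application: Best Approximation with Minimal Memory}\label{s:best}

We now leave the two-set framework and ask how many vectors an algorithm must store. For feasibility alone, cyclic projections need just one. We therefore consider the problem of computing $P_Kp$ for a given $p\in\HH$.

\subsection{The Minimal Lifting Problem}

\begin{definition}\label{d:method}
A \emph{frugal method} with \emph{lifting} $d$ for $\mathcal O(G)$ consists of a numbering of the sets and a recursion
\begin{equation}\label{eq:method}
\begin{aligned}
u_i^n&=F_i\Bigl(\alpha_ip+b_i^\top\bz^n+\sum_{j<i}L_{ij}u_j^n\Bigr)\qquad(i=1,\dots,r),\\
\bz^{n+1}&=\beta\otimes p+A\bz^n+\sum_jc_j\otimes u_j^n,\qquad \bz^0=\beta_0\otimes p\in\HH^d,\\
x^n&=\alpha_0p+e^\top\bz^n+\sum_jf_ju_j^n .
\end{aligned}
\end{equation}
The coefficients are real and do not depend on $n$, $p$ or the instance. For all instances in $\mathcal O(G)$ and all $p$, we require that
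\begin{enumerate}[(i)]
\item $x^n$ converges weakly to $P_Kp$;
\item $(\bz^n)$ is bounded if the instance is \emph{nondegenerate polyhedral}. This means that $\dim\HH<\infty$ and the sets are given by linear equations and inequalities whose normals, taken all together, are linearly independent.
\end{enumerate}
\end{definition}

Dykstra's algorithm \cite{bd} is an example. We assume neither nonexpansiveness nor the existence of a fixed point. Fixed coefficients are essential, since Halpern-type iterations with vanishing steps store only one vector \cite{bauschke}.

\begin{theorem}\label{t:lift}
The least lifting $d(G)$ of a frugal method for $\mathcal O(G)$ satisfies
\[
\rho(G)-1\le d(G)\le\rho(G).
\]
If some vertex of $G$ is adjacent to all others, then $d(G)=\rho(G)-1$. Both upper bounds are achieved by methods for which $x^n\to P_Kp$ in norm, without any constraint qualification.
\end{theorem}

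The next two subsections contain the proof.

\subsection{The Lower Bound}

The argument of \cite{mt} rests on the fact that all resolvents return the same point at a fixed point. That can fail for $\mathcal O(G)$. Instead, we follow the coefficient of each normal vector through the recursion.

\begin{proposition}\label{p:lower}
Every frugal method for $\mathcal O(G)$ has lifting $d\ge\rho(G)-1$.
\end{proposition}
\begin{proof}
We use only $p=0$ and nondegenerate polyhedral instances. Set $L_{ij}=0$ for $j\ge i$.

\emph{Step 1: averages.} By (ii), the sequence $(\bz^n,u_1^n,\dots,u_r^n)$ is bounded. Choose a subsequence along which its Ces\`aro means converge, and denote the limits by bars.

All these vectors have components in the span of the normals. Fix a normal $\nu$ belonging to $K_j$, directed outward if it comes from an inequality. Let $\mu^n\in\R$, $\zeta^n\in\R^d$ and $-\lambda\in\R$ be the coefficients of $\nu$ in $u_j^n$, $\bz^n$ and $P_K0$, respectively. The normal $\nu$ does not occur in $u_i^n$ for $i\ne j$, and $\mu^n\ge0$ if $\nu$ comes from an inequality. By \eqref{eq:method} and (i),
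\begin{equation}\label{eq:coef}
\zeta^0=0,\qquad\zeta^{n+1}=A\zeta^n+\mu^nc_j,\qquad e^\top\zeta^n+f_j\mu^n\to-\lambda .
\end{equation}
Put $Z_j:=\operatorname{span}\{A^kc_j:k\ge0\}$. Then $(\bar\zeta,\bar\mu)$ lies in the kernel of the map
\[
Z_j\times\R\to Z_j,\qquad(\zeta,\mu)\mapsto(\I-A)\zeta-\mu c_j .
\]
This map is onto, because $A^kc_j-c_j\in(\I-A)Z_j$ for all $k$. Its kernel is therefore a line that does not depend on the instance. Moreover $e^\top\bar\zeta+f_j\bar\mu=-\lambda$, and $\lambda\ne0$ for the instance $K_j=\{1\}\subseteq\R$. Hence the line contains a unique point $(g_j,\kappa_j)$ with $e^\top g_j+f_j\kappa_j=-1$. For every instance considered and every normal of $K_j$, we obtain
\begin{equation}\label{eq:mean}
(\bar\zeta,\bar\mu)=\lambda\,(g_j,\kappa_j).
\end{equation}

\emph{Step 2: if $j$ has a neighbour $i$, then $\kappa_j\ne0$.} Suppose that $\kappa_j=0$. Then $g_j\ne0$ and $Ag_j=g_j$, so $\I-A$ is singular on $Z_j$. Choose a nonzero linear functional $\phi$ on $Z_j$ with $\phi\circ A=\phi$. Since the vectors $A^kc_j$ span $Z_j$, we have $\phi(c_j)\ne0$, and we may assume $\phi(c_j)=1$. By \eqref{eq:coef},
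\begin{equation}\label{eq:sum}
\phi(\zeta^n)=\mu^0+\dots+\mu^{n-1}.
\end{equation}
Let $\tau=|L_{ji}|+1$ and consider, in $\R^3$,
\[
K_i=\{x:x_1+x_2/(2\tau)=1\},\qquad K_j=\{x:x_1=0,\ x_3-x_2\le-\tau\}.
\]
This is a nondegenerate polyhedral instance in $\mathcal O(G)$. Take $\nu=(0,-1,1)$. The point $P_K0=(0,2\tau,0)$ lies in the span of the other two normals, so $\lambda=0$, and $\bar\zeta=0$ by \eqref{eq:mean}. As all $\mu^n\ge0$, \eqref{eq:sum} gives $0=\phi(\bar\zeta)\ge\mu^0$, whence $\mu^0=0$.

On the other hand, the first point passed to $P_j$ is $y=L_{ji}F_i(0)$. It has $y_3=0$, and $|y_2|<\tau$ because $\|F_i(0)\|\le1$. Since $\mu^0=0$, the points $P_jy$ and $y$ differ only in the first coordinate. Thus $P_jy$ violates the inequality defining $K_j$, a contradiction.

\emph{Step 3: a matrix of rank at most $d+1$.} Let $A_G$ be the adjacency matrix of $G$. Since $\|A_G\|\le r-1$, there is a basis $\nu_1,\dots,\nu_r$ of $\R^r$ with Gram matrix $\I+A_G/r$. Fix $j$ and put
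\[
K_i=\{x:\ip{\nu_i}{x+\nu_j}=0\}\qquad(i=1,\dots,r).
\]
This instance belongs to $\mathcal O(G)$, and $P_K0=-\nu_j$. By \eqref{eq:mean}, $\bar\bz=g_j\otimes\nu_j$, $\bar u_j=\kappa_j\nu_j$, and $\bar u_i=0$ for $i\ne j$. For $i\le j$, the means of the points returned by $P_i$ therefore tend to $(b_i^\top g_j-\delta_{ij}\kappa_j)\nu_j$. This limit lies in $K_i$, so
\[
\bigl(1+b_i^\top g_j-\delta_{ij}\kappa_j\bigr)\ip{\nu_i}{\nu_j}=0\qquad(i\le j).
\]
Now replace $g_j$ by $0$ for each isolated vertex $j$, and put $M_{ij}=1+b_i^\top g_j$. By the last display and Step~2, $M$ satisfies \eqref{eq:fit}. Its rank is at most $d+1$.
\end{proof}

\subsection{A Coded Dykstra Algorithm}

Dykstra's algorithm keeps a correction vector $v_i\in E_i$ for each set. We store only a few linear combinations of these vectors. As in index coding \cite{bbjk}, each set must recover its own vector from the combinations. Here the vectors of nonadjacent sets are invisible to $F_i$, while those of earlier sets can be cancelled approximately by their updated values. Only later neighbours must be eliminated exactly, which is condition \eqref{eq:fit}.

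We first show that approximate cancellation does not destroy convergence. The proof combines the dual view of Dykstra's algorithm \cite{gm}, a positivity condition familiar from matrix splitting methods \cite{lt}, and the subsequence argument of Boyle and Dykstra \cite{bd}.

\begin{proposition}\label{p:conv}
Let $C,K_1,\dots,K_m$ be closed convex sets with a common point, and let $x^\ast$ be the projection of $p$ onto their intersection. Let $M\in\R^{m\times m}$ have positive diagonal, with $M_{ij}=0$ or $E_i\perp E_j$ for each $i<j$. Suppose that, for some $\delta>0$ and all $h_1,\dots,h_m\in\HH$,
\begin{equation}\label{eq:pos}
\sum_{i}\sum_{j\le i}M_{ij}\ip{h_i}{h_j}\ge\frac12\Bigl\|\sum_ih_i\Bigr\|^2+\delta\sum_i\|h_i\|^2 .
\end{equation}
Starting from $v_1^0=\dots=v_m^0=0$, define
\begin{equation}\label{eq:alg}
x^n=P_C\Bigl(p-\sum_jv_j^n\Bigr),\qquad
v_i^{n+1}=\frac1{M_{ii}}F_i\Bigl(x^n+\sum_jM_{ij}v_j^n-\sum_{j<i}M_{ij}v_j^{n+1}\Bigr).
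\end{equation}
Then $x^n\to x^\ast$ in norm.
\end{proposition}
\begin{proof}
Put
\[
h_i^n=v_i^{n+1}-v_i^n,\qquad s^n=\sum_jv_j^n,\qquad q_i^n=x^n-\sum_{j\le i}M_{ij}h_j^n .
\]
Let $f=\frac12\|\cdot-p\|^2$, and let $\sigma_i(v)=\sup_{x\in K_i}\ip vx$. The projection onto $K_i$ of the argument of $F_i$ in \eqref{eq:alg} is $q_i^n+\sum_{j>i}M_{ij}v_j^n$. The last sum lies in $E_i^\perp$, since $v_j^n\in E_j$. Lemma~\ref{l:cyl} and \eqref{eq:proj} therefore give
\begin{equation}\label{eq:q}
q_i^n\in K_i,\qquad\sigma_i(v_i^{n+1})=\ip{v_i^{n+1}}{q_i^n}.
\end{equation}
The point $x^n$ minimizes $f+\ip{s^n}{\cdot}$ over $C$, so
\begin{equation}\label{eq:strong}
f(x)+\ip{s^n}{x}\ge f(x^n)+\ip{s^n}{x^n}+\tfrac12\|x-x^n\|^2\qquad(x\in C).
\end{equation}
Consider the finite quantity
\[
\Phi_n:=f(x^\ast)-f(x^n)-\ip{s^n}{x^n}+\sum_i\sigma_i(v_i^n).
\]
Taking $x=x^\ast$ in \eqref{eq:strong} and using $\sigma_i(v_i^n)\ge\ip{v_i^n}{x^\ast}$ gives $\Phi_n\ge\frac12\|x^n-x^\ast\|^2$. It suffices to show that $\Phi_n\to0$.

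Taking $x=x^{n+1}$ in \eqref{eq:strong} and completing a square gives
\[
f(x^{n+1})+\ip{s^{n+1}}{x^{n+1}}\ge f(x^n)+\ip{s^{n+1}}{x^n}-\tfrac12\|s^{n+1}-s^n\|^2 .
\]
Together with \eqref{eq:q}, this yields
\begin{equation}\label{eq:upper}
\Phi_{n+1}\le f(x^\ast)-f(x^n)+\sum_i\ip{v_i^{n+1}}{q_i^n-x^n}+\frac12\Bigl\|\sum_ih_i^n\Bigr\|^2 .
\end{equation}
Since $q_i^n\in K_i$, we also have $\Phi_n\ge f(x^\ast)-f(x^n)+\sum_i\ip{v_i^n}{q_i^n-x^n}$. Subtracting and applying \eqref{eq:pos}, we get
\[
\Phi_{n+1}\le\Phi_n-\delta\|\mathbf h^n\|^2,\qquad\mathbf h^n:=(h_1^n,\dots,h_m^n).
\]
Hence $(\Phi_n)$ is nonincreasing, $(x^n)$ is bounded, and $\sum_n\|\mathbf h^n\|^2<\infty$.

It follows that $\liminf_n\sqrt{n+1}\,\|\mathbf h^n\|=0$ and, by Cauchy--Schwarz, that $\|v_i^{n+1}\|=O(\sqrt{n+1})$. Also $\|q_i^n-x^n\|=O(\|\mathbf h^n\|)$. So the last two terms of \eqref{eq:upper} tend to zero along a subsequence. Refine it so that $x^n$ converges weakly to some $\bar x\in C$. Then $q_i^n$ also converges weakly to $\bar x$, so $\bar x\in K_i$ for all $i$. Along this subsequence, $\liminf f(x^n)\ge f(\bar x)\ge f(x^\ast)$. Now \eqref{eq:upper} and monotonicity give $\Phi_n\to0$.
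\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lift}]
The lower bound is Proposition~\ref{p:lower}. For the upper bounds, let $G'$ be a graph on $m$ vertices and $d=\rho(G')$. We construct a method with lifting $d$ for sets $K_1,\dots,K_m$ in $\mathcal O(G')$ together with one arbitrary closed convex set $C$ meeting their intersection.

Take a matrix of rank $d$ satisfying \eqref{eq:fit} for $G'$, and factor it as $M_{ij}=b_i^\top c_j$ with $b_i,c_j\in\R^d$. Rescaling these vectors by nonzero numbers preserves \eqref{eq:fit}. The $c_j$ are nonzero, so we can choose $e\in\R^d$ and rescale them to obtain $e^\top c_j=1$ for all $j$.

Next we rescale $b_m,b_{m-1},\dots,b_1$ in turn, so that the real quadratic form $\sum_{k\le j\le i\le m}M_{ij}t_it_j$ is positive definite for $k=m,\dots,1$. This is possible at each step: $b_k$ enters that form only through the term $M_{kk}t_k^2$, whose coefficient can be made arbitrarily large. Finally, multiply all $b_i$ by a common factor so that the full form is at least $(m/2+1)|t|^2$. Expanding in an orthonormal basis and using $\|\sum_ih_i\|^2\le m\sum_i\|h_i\|^2$ gives \eqref{eq:pos} with $\delta=1$.

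Run \eqref{eq:alg}, but store only $\bz^n:=\sum_jc_j\otimes v_j^n\in\HH^d$. This suffices, because
\[
\sum_jv_j^n=e^\top\bz^n,\qquad\sum_jM_{ij}v_j^n=b_i^\top\bz^n .
\]
The recursion thus has the form \eqref{eq:method}, and it converges in norm by Proposition~\ref{p:conv}. On a nondegenerate polyhedral instance, the terms of the bounded sum $p-x^n=(\I-P_C)(p-e^\top\bz^n)+\sum_jv_j^n$ lie in linearly independent subspaces. Each term is therefore bounded, which proves (ii).

Taking $G'=G$ and $C=\HH$ gives $d(G)\le\rho(G)$. If $w$ is adjacent to all other vertices, take $G'=G-w$ and $C=K_w$. It remains to check that $\rho(G-w)\le\rho(G)-1$. Let $M$ have rank $\rho(G)$ and satisfy \eqref{eq:fit} for $G$. The Schur complement
\[
M'_{ij}=M_{ij}-M_{iw}M_{wj}/M_{ww}\qquad(i,j\ne w)
\]
has rank $\rho(G)-1$. If $i\le j$, then $i<w$ or $w<j$, so $M_{iw}M_{wj}=0$ and $M'_{ij}=M_{ij}$. Hence $M'$ satisfies \eqref{eq:fit} for $G-w$.
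\end{proof}

The saving also holds within an iteration. Indeed, $\sum_{j<i}M_{ij}v_j^{n+1}=b_i^\top\sum_{j<i}c_j\otimes v_j^{n+1}$ can be read from the partial sum that builds $\bz^{n+1}$. The method therefore needs only $2d+O(1)$ vectors of working memory.

\subsection{Best Approximation with One Stored Vector}

Merging colour classes and then applying Dykstra's algorithm gives lifting $\chi(G)-1$. The next example shows that this is not bounded by any function of the optimum.

\begin{example}
For $N\ge3$, the \emph{shift graph} $G_N$ \cite{eh} has the $r=\binom N2$ vertices $(s,t)$ with $1\le s<t\le N$, and the edges $(s,t)\sim(t,u)$. Instances arise when variables are indexed by increasing triples and $K_{(s,t)}$ involves only the variables $x_{qst}$ and $x_{stu}$. In a proper colouring, the sets of colours used on $\{(s,t):t>s\}$ are different for different $s$. Hence $\chi(G_N)\ge\log_2N$, and $\xi(G_N)\to\infty$ by \eqref{eq:chain}. Nevertheless,
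\[
d(G_N)=1\qquad\text{for all }N\ge3 .
\]

To prove this, order the vertices lexicographically and let $\theta=4r$. For $i=(s,t)$ and $j=(s',t')$, put $M_{ij}=1-\theta^{s'-t}$. A later neighbour $j$ of $i$ has $s'=t$, so $M_{ij}=0$. If $j\le i$, then $s'<t$, so $|M_{ij}-1|\le1/\theta$. Consequently,
\[
\sum_i\sum_{j\le i}M_{ij}\ip{h_i}{h_j}\ge\frac12\Bigl\|\sum_ih_i\Bigr\|^2+\frac12\sum_i\|h_i\|^2-\frac1\theta\Bigl(\sum_i\|h_i\|\Bigr)^2,
\]
and \eqref{eq:pos} holds with $\delta=1/4$. With $C=\HH$ and $z^0=0$, the iteration \eqref{eq:alg} becomes
\[
v_i^{n+1}=\frac1{M_{ii}}F_i\Bigl(p-\theta^{-t}z^n-\sum_{j<i}M_{ij}v_j^{n+1}\Bigr),\qquad
z^{n+1}=\sum_{j=(s',t')}\theta^{s'}v_j^{n+1}.
\]
Only $z^n\in\HH$ is carried between iterations, and the output $p-\sum_jv_j^{n+1}$ converges in norm to $P_Kp$. Condition (ii) follows as in the proof of Theorem~\ref{t:lift}. Finally, $G_N$ has an edge, so $\rho(G_N)\ge2$ and $d(G_N)\ge1$.
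\end{example}

\section{Conclusions}

Among frugal reformulations, the merging of \cite{ddht} is optimal under its own hypothesis once whole colour classes are merged, and invariance without affinity gives no reduction. With orthogonal normals, merging can be far from optimal. Reformulations are then governed by the orthogonality dimension, and frugal best approximation methods by the ordered minrank.

Several questions remain. For general graphs we have not decided between $\rho(G)-1$ and $\rho(G)$. Our lower bounds do not cover repeated calls to a projector within one iteration. The coded algorithms may have coefficients of very different sizes, and we have not studied their rates or their numerical stability.

\begin{thebibliography}{99}

\bibitem{bbjk} {\sc Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol}, {\em Index coding with side information}, IEEE Trans. Inform. Theory, 57 (2011), pp.~1479--1494.

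\bibitem{bauschke} {\sc H.~H. Bauschke}, {\em The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space}, J. Math. Anal. Appl., 202 (1996), pp.~150--159.

\bibitem{bc} {\sc H.~H. Bauschke and P.~L. Combettes}, {\em Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{bd} {\sc J.~P. Boyle and R.~L. Dykstra}, {\em A method for finding projections onto the intersection of convex sets in Hilbert spaces}, in Advances in Order Restricted Statistical Inference, Springer, 1986, pp.~28--47.

\bibitem{campoy} {\sc R.~Campoy}, {\em A product space reformulation with reduced dimension for splitting algorithms}, Comput. Optim. Appl., 83 (2022); arXiv:2107.12355.

\bibitem{ddht} {\sc M.~N. Dao, N.~D. Dizon, J.~A. Hogan, and M.~K. Tam}, {\em Constraint reduction reformulations for projection algorithms with applications to wavelet construction}, J. Optim. Theory Appl., 190 (2021); arXiv:2006.05898.

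\bibitem{eh} {\sc P.~Erd\H{o}s and A.~Hajnal}, {\em On chromatic number of infinite graphs}, in Theory of Graphs (Tihany, 1966), Academic Press, 1968, pp.~83--98.

\bibitem{fr} {\sc P.~Frankl and V.~R\"odl}, {\em Forbidden intersections}, Trans. Amer. Math. Soc., 300 (1987), pp.~259--286.

\bibitem{gm} {\sc N.~Gaffke and R.~Mathar}, {\em A cyclic projection algorithm via duality}, Metrika, 36 (1989), pp.~29--54.

\bibitem{haemers} {\sc W.~Haemers}, {\em On some problems of Lov\'asz concerning the Shannon capacity of a graph}, IEEE Trans. Inform. Theory, 25 (1979), pp.~231--232.

\bibitem{ks} {\sc C.~Kamath and A.~Sameh}, {\em A projection method for solving nonsymmetric linear systems on multiprocessors}, Parallel Comput., 9 (1989), pp.~291--312.

\bibitem{lm} {\sc P.-L. Lions and B.~Mercier}, {\em Splitting algorithms for the sum of two nonlinear operators}, SIAM J. Numer. Anal., 16 (1979), pp.~964--979.

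\bibitem{lovasz} {\sc L.~Lov\'asz}, {\em On the Shannon capacity of a graph}, IEEE Trans. Inform. Theory, 25 (1979), pp.~1--7.

\bibitem{lt} {\sc Z.-Q. Luo and P.~Tseng}, {\em Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem}, SIAM J. Optim., 2 (1992), pp.~43--54.

\bibitem{mt} {\sc Y.~Malitsky and M.~K. Tam}, {\em Resolvent splitting for sums of monotone operators with minimal lifting}, Math. Program., 201 (2023); arXiv:2108.02897.

\bibitem{mbg} {\sc M.~Morin, S.~Banert, and P.~Giselsson}, {\em Frugal splitting operators: representation, minimal lifting, and convergence}, SIAM J. Optim., 34 (2024); arXiv:2206.11177.

\bibitem{pierra} {\sc G.~Pierra}, {\em Decomposition through formalization in a product space}, Math. Program., 28 (1984), pp.~96--115.

\bibitem{ryu} {\sc E.~K. Ryu}, {\em Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting}, Math. Program., 182 (2020), pp.~233--273.

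\end{thebibliography}

\end{document}
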